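# The Average Loss of Bayesian Multi-Scale Optimistic Optimization Is Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

BaMSOO is a tree search that uses Gaussian process confidence bounds to skip function evaluations. Its original analysis gives a polynomial convergence rate, while related searches have nearly exponential rates on each fixed objective. We show that the polynomial rate is real once the loss is averaged over the prior. For every Matérn prior with $\nu>2$ on $[0,1]^D$ and every sufficiently small confidence parameter, BaMSOO with depth limit $n^\epsilon$, $\epsilon\le 1/2$, has expected loss $\Omega(n^{-4(1-\epsilon)/D})$ after $n$ expansions. This is the best exponent in the original analysis. With the usual choice $\epsilon=1/2$, its expected loss after $t$ function evaluations is $\Omega(t^{-4/D})$. The cause is a near tie between a boundary maximum and an interior local maximum. The same construction gives a lower bound of order $n^{-4/D}$ for a class of searches that includes SOO and SequOOL, and we match this bound up to logarithms when $D\ge4$. Finally, evaluating boundary cells on the boundary yields an exponent that stays bounded away from zero as $D$ grows.

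## 1 Introduction

Let $f$ be an unknown function on $\mathcal X=[0,1]^D$ that can be evaluated exactly, at a high cost. The loss of a search is
$$r=f^*-f^+,$$
where $f^*=\max_{\mathcal X}f$ and $f^+$ is the best value observed. Bayesian optimization models $f$ as a sample from a Gaussian process (GP). We study the expectation of $r$ under this model.

Wang, Shakibi, Jin and de Freitas (2014) introduced BaMSOO to avoid maximizing an acquisition function. It grows a tree as in simultaneous optimistic optimization (SOO; Munos, 2011) and uses the posterior to decide which nodes to evaluate. Up to logarithms, they bounded its loss after $n$ expansions by $n^{-4(1-\epsilon)/D}$ for an interior maximum and by $n^{-4(1-\epsilon)/(3D)}$ for a boundary maximum. They attributed the gap with SOO to a loose variance estimate. They also noted that counting function evaluations could strengthen the result.

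Later work obtained much faster rates for related searches. Kawaguchi et al. (2015) gave bounds between $e^{-c\sqrt t}$ and $e^{-ct}$ after $t$ evaluations, and Tran-The et al. (2021) gave $t^{-c\sqrt t}$. SequOOL attains $e^{-cn/\log n}$ when the near-optimality dimension is zero (Bartlett et al., 2019). As in the geometric bound of de Freitas et al. (2012), the constants depend on the objective. These results therefore leave the average loss undetermined.

Known lower bounds do not determine it either. Those of Bull (2011) and Xu et al. (2024) concern the worst function in a Hilbert space ball, and the average-case bound of Calvin (2007) concerns Brownian motion. We know of no earlier polynomial lower bound for these tree searches under a fixed smooth prior. The closest observations concern the DIRECT algorithm. Huyer and Neumaier (1999) noted that sampling cell centers slows convergence to a boundary optimum, and allowed boundary points for this reason. Jones and Martins (2021) discuss how competing local optima delay refinement.

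This paper shows that the combination of these two effects makes the expected loss polynomial. We prove lower bounds for BaMSOO in both expansions and function evaluations. For $D\ge4$ we determine the optimal exponent over all searches that expand the best leaves of each depth first. We also show that moving the evaluation points of boundary cells overcomes the lower bound.

## 2 GP confidence bounds

Let $f\sim\mathrm{GP}(0,\kappa)$, where $\kappa$ is a Matérn kernel with $\nu>2$. Write $\|f\|_{C^2}=\sup|f|+\sup\|\nabla f\|+\sup\|\nabla^2f\|_{\rm op}$ and $\Lambda=1+\|f\|_{C^2}$. We use three standard facts.

* The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+D/2$ on $\mathcal X$, with an equivalent norm (Kanagawa et al., 2018). It contains all smooth functions and is dense in $C^2(\mathcal X)$.
* Almost surely $f\in C^2(\mathcal X)$ (Da Costa et al., 2023). It follows that $\Lambda$ has all moments, that $\mathcal H$ embeds continuously in $C^2(\mathcal X)$, and that every ball in $C^2(\mathcal X)$ has positive probability (Bogachev, 1998).
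* Suppose a family of continuous linear functionals vanishes on $\phi\in\mathcal H$. Given their values on $f$, any further functional $Lf$ has standard deviation at least $|L\phi|/\|\phi\|_{\mathcal H}$.

A smooth bump of height one and radius $\rho\le1$ has $\mathcal H$-norm $O(\rho^{-\nu})$. Hence
$$\operatorname{sd}\big(f(0)\mid f(x):\|x\|\ge\rho\big)\ge c\rho^\nu.\tag{1}$$

Number the nodes $x_1,x_2,\dots$ in the order in which the search generates them. Let $\mathcal F_N$ be the information available just before $x_N$ is processed, with posterior mean $\mu_N$ and standard deviation $\sigma_N$. For $\eta\in(0,1)$, the confidence bounds are
$$\mu_N(x_N)\pm B_N\sigma_N(x_N),\qquad B_N=\sqrt{2\log(\pi^2N^2/(6\eta))}.$$

Put $Z_N=(f(x_N)-\mu_N(x_N))/\sigma_N(x_N)$, with $0/0=0$. We call $x_N$ *reliable* if it is the root or if $|Z_N|\le b_N:=\frac34B_N$. Then
$$\mathbb P(x_N\text{ is unreliable})\le e^{-b_N^2/2}=\big(6\eta/(\pi^2N^2)\big)^{9/16},\tag{2}$$
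and these bounds sum to $O(\eta^{9/16})$. A similar fractional-width condition appears as a hypothesis in the GP-UCB lower bound of Wang and Zhang (2026).

## 3 Optimistic tree search

We bisect cells along the coordinates $1,\dots,D$ in cyclic order, so a longest side is always split. A node is identified with the center of its cell. With $s_h=2^{-h/D}$, a cell of depth $h$ has volume $2^{-h}$ and sides in $[s_h/2,2s_h]$. Its points lie within $\sqrt D s_h$ of its center. Expanding a leaf generates its two children and gives each a score $g$. We write $n$ for the number of leaves, which is one more than the number of expansions.

SOO uses $g=f$ and proceeds in *sweeps*. A sweep visits the depths $0,1,\dots,\min\{\text{tree depth},h_{\max}(n)\}$, with the upper limit read at its start. At each depth that has leaves, it selects one of highest score, breaking ties by a fixed rule. It expands this leaf if its score exceeds that of every node already expanded in the sweep. This rule has the following consequence.

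> **(S)** If $z$ is a leaf of depth $h\le h_{\max}(n)$ when a sweep starts, the sweep expands a node of depth at most $h$ and score at least $g(z)$.

More generally, call a search *depth-greedy* if each leaf it expands has the largest value of $f$ among the current leaves of that depth. The order of the depths is arbitrary. It may be random, and may even be chosen with full knowledge of $f$. On our partition this class contains SOO, DOO with depth-dependent bonuses (Munos, 2011), LOGO (Kawaguchi et al., 2016) and SequOOL.

## 4 BaMSOO and a boundary rule

BaMSOO uses the sweeps of SOO with different scores. It evaluates the root. It evaluates a later node if the upper confidence bound there is at least $f^+$, and then sets $g=f$. Otherwise the score is the lower confidence bound. Scores are never revised.

We also study the following *boundary rule*. Whenever a cell touches exactly one of the faces $\{x^{(i)}=0\}$ and $\{x^{(i)}=1\}$, move the $i$-th coordinate of its evaluation point to that face. A point that has already been evaluated reuses its value. The rule keeps one point per cell and needs no auxiliary optimization. Searches use cell centers unless we mention this rule.

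## 5 Analysis

We first fix the setting. The results below follow from Theorems 1 and 2 in the Appendix.

**Assumption 1 (Prior).** $f\sim\mathrm{GP}(0,\kappa)$ on $[0,1]^D$, where $\kappa$ is a Matérn kernel with $\nu>2$, fixed length scales and $\kappa(x,x)=1$. BaMSOO uses this kernel.

**Assumption 2 (Depth limit).** $h_{\max}(n)=\max\{n^\epsilon,\log_2n\}$ for some $0<\epsilon\le\frac12$.

The logarithm matters only for bounded $n$. It keeps the shallowest leaf within reach, so that every sweep expands a node.

Let $r_n$ be the loss when the tree has $n$ leaves. Let $\tilde r_t$ be the loss of the first $t$ function evaluations, or of all of them if fewer are made. Constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$, $D$ and $h_{\max}$.

**Corollary 1 (Lower bound for BaMSOO).** *Under Assumptions 1 and 2 there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $n,t\ge1$,*
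$$\mathbb P\big(r_n\ge cn^{-\frac{2(1-\epsilon)}{D}}\big)\ge cn^{-\frac{2(1-\epsilon)}{D}},\qquad \mathbb P\big(\tilde r_t\ge ct^{-\frac{2(1-\epsilon)}{\epsilon D}}\big)\ge ct^{-\frac{2(1-\epsilon)}{\epsilon D}}.$$
*In particular, $\mathbb Er_n\gtrsim n^{-4(1-\epsilon)/D}$ and $\mathbb E\tilde r_t\gtrsim t^{-4(1-\epsilon)/(\epsilon D)}$.*

The runs responsible for these bounds have valid confidence intervals up to the time considered. The constants do not depend on $\eta$, so letting $\eta$ decrease with the horizon does not help.

If $\epsilon=1/2$, then $\mathbb E\tilde r_t\gtrsim t^{-4/D}$. The expected number of evaluations needed to reach a small loss $\delta$ is then at least $c\delta^{1-D/2}$.

**Corollary 2 (Limits of center evaluation).** *Let Assumptions 1 and 2 hold.*

*(a) Every depth-greedy search has $\mathbb Er_n\gtrsim n^{-4/D}$. For $D\ge4$, SOO attains this up to logarithms if its depth limit is changed to $(1+\log_2n)^2$.*

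*(b) SOO has $\mathbb Er_n\gtrsim n^{-4(1-\epsilon)/D}$. For $D\ge4$ and $n\ge2$, it has $\mathbb Er_n\lesssim n^{-4(1-\epsilon)/D}\log^2n$.*

*(c) For $D\ge3$, BaMSOO has $\mathbb Er_n\lesssim n^{-2(1-\epsilon)/D}+\sqrt\eta$.*

Thus the boundary exponent of Wang et al. can be multiplied by $3/2$, with constants that do not depend on the sample. Corollary 1 shows that, on average, it cannot be multiplied by more than $3$.

For $\epsilon=1/2$, part (b) gives the lower bound $n^{-2/D}$ for SOO. The best point of a uniform grid of size $n$ already attains this order, by Lemma 3(i).

**Corollary 3 (Boundary rule).** *Under Assumptions 1 and 2, for every $D$ and $n\ge2$, BaMSOO with the boundary rule satisfies*
$$\mathbb Er_n\lesssim\left(\frac{\log n}{n^{1-\epsilon}}\right)^{2+4/D}+\sqrt\eta.$$
*SOO with the boundary rule satisfies the same bound without the last term.*

The lower bounds use objectives with a global maximum at a corner and an interior peak that is lower by $\Delta$. A corner cell of side $s\ge\Delta$ has its center about $s$ below the maximum. Every center within about $\sqrt s$ of the interior peak looks better, and there are about $s^{-D/2}$ of them. They must all be expanded first. For $m$ sweeps the corner is therefore resolved only to scale $m^{-2/D}$. A gap $\Delta$ of this order has probability of the same order, and so contributes $m^{-4/D}$ to the expected loss.

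The main difficulty is that BaMSOO's scores depend on the posterior. For fixed $\eta$, a near tie is far rarer than a failure of the confidence bounds, so we cannot subtract one probability from the other. Lemma 10 shows that the bounds remain valid *conditionally on the tie*. The search learns the height of the interior peak much faster than the value at the corner. At each step the tie is therefore close to a single linear constraint, and this constraint inflates the failure probability only by logarithmic factors.

## 6 Discussion

Wang et al. analyze interior and boundary maxima as separate cases. Our lower bounds come from objectives that are close to both. These objectives satisfy their assumptions with fixed local constants, and only the separation between the peaks becomes small. The resulting delay is heavy-tailed. For $\epsilon=1/2$, $\eta\le\eta_0$ and $D\ge2$, Theorem 1 shows that BaMSOO needs an infinite expected number of evaluations to exceed all non-global local maxima.

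Some questions remain open. For BaMSOO with center evaluation and $D\ge3$, our upper and lower exponents differ by a factor of two. For SOO we have matched them only when $D\ge4$. We do not claim that the exponent in Corollary 3 is optimal. The constants $c$ and $\eta_0$ produced by our proof are very small, so the results concern rates and do not predict performance at moderate budgets.

## A Proofs

Let $n(m)$ and $t(m)$ be the numbers of leaves and function evaluations after $m$ sweeps, and let $r(m)$ be the loss at that time. Put $\beta=1/(1-\epsilon)\le2$. We have $m<n(m)\le1+m(1+h_{\max}(n(m)))$. Under Assumption 2 this gives
$$n(m)\lesssim m^\beta,\qquad\text{tree depth after $m$ sweeps}\le\bar H_m:=\lceil Cm^{\beta-1}\rceil.\tag{3}$$
For searches with $g=f$, we regard every node as reliable.

The list of points evaluated before step $N$, together with $x_N$, takes finitely many values. The event that it equals a given list is determined by the values of $f$ on that list. The usual Gaussian conditioning formulas therefore hold given $\mathcal F_N$. They also hold if we further condition on $f(x_N)$ and on the restriction of $f$ to a fixed set.

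### A.1 Technical Lemmas

**Lemma 1 (Scores).** *Let $x$ be reliable, and let $a\ge\max\{f(x),f^+\}$ when $x$ is processed. Then*
$$a-8(a-f(x))\le g(x)\le f(x),$$
*and $f^+\ge f(x)$ afterwards.*

*Proof.* This is clear if $x$ is evaluated. Otherwise $f(x)\le\mu+\frac34B\sigma<f^+-\frac14B\sigma$. Since $g(x)=\mu-B\sigma$, we get $0\le f(x)-g(x)\le\frac74B\sigma\le7(a-f(x))$. ∎

The next two lemmas are discrete versions of Kac–Rice estimates (Azaïs and Wschebor, 2009). Grill et al. (2018) used an expected count of near-optimal grid points to analyze optimistic search on Brownian motion.

**Lemma 2 (Small values).** *Let $L_1,\dots,L_k$ be continuous linear functionals on $C^2(\mathcal X)$, with $k\le2D+1$. Suppose there are $\phi_i\in\mathcal H$ with $L_j\phi_i=0$ for $j<i$ and $|L_i\phi_i|\ge\tau_i\|\phi_i\|_{\mathcal H}>0$. Then, for all $a_i>0$,*
$$\mathbb E\big[\Lambda\,\mathbf 1\{|L_if|\le\Lambda a_i\text{ for all }i\}\big]\lesssim\prod_i a_i/\tau_i.$$

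*Proof.* Apply Gram–Schmidt to $(L_if)$ to obtain a standard Gaussian vector $\xi$. The map from $\xi$ to $(L_if)$ is triangular, with diagonal entries at least $\tau_i$.

Write $f=\tilde f+\sum_i\xi_i\psi_i$, where $\|\psi_i\|_{\mathcal H}=1$ and $\tilde f$ is independent of $\xi$. The variable $\tilde\Lambda=1+\|\tilde f\|_{C^2}$ satisfies $|\Lambda-\tilde\Lambda|\le C\|\xi\|$. Its moments are therefore bounded independently of the $L_i$.

On $\{j\le\|\xi\|<j+1\}$ we have $\Lambda\le\lambda_j:=\tilde\Lambda+C(j+1)$, and the density of $\xi$ is at most $e^{-j^2/2}$. Given $\tilde f$, the constraints confine $\xi$ to a set of volume at most $\prod_i2\lambda_ja_i/\tau_i$. The claim follows because $\sum_je^{-j^2/2}\,\mathbb E\lambda_j^{k+1}\lesssim1$. ∎

For $w\in\{\frac12,\frac14,\dots\}$ and a constant $C_0$, define
$$Q_w=\{p\in w\mathbb Z^D\cap\mathcal X:\ f^*-f(p)\le C_0\Lambda w^2\}.$$
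Let $\Pi_w(\rho)$ be the number of ordered pairs in $Q_w$ at distance at least $\rho$. In each application we take $C_0$ large enough for part (i) below.

**Lemma 3 (Near-optimal grid points).**

*(i) If $f^*-f(x)\le a\Lambda w^2$ and $C_0\ge a+D(a+2)$, then $x$ is within $\sqrt Dw$ of $Q_w$.*

*(ii) $\mathbb E[\Lambda|Q_w|]\lesssim1$.*

*(iii) $\mathbb E[\Lambda\,\Pi_w(\rho)]\lesssim w^2/\rho^3$ for every $\rho>0$.*

*Proof.* (i) If $x\pm we_i\in\mathcal X$, then $f(x\pm we_i)\le f^*$, so Taylor's formula gives $\pm\partial_if(x)\le(a+1)\Lambda w$. A step of length $w$ toward $1/2$ is always available. Round each coordinate of $x$ to the grid in the opposite direction. This lowers $f$ by at most $D(a+1)\Lambda w^2+D\Lambda w^2/2$.

(ii) Let $I(p)=\{i:0<p^{(i)}<1\}$. For $p\in Q_w$, the same inequality gives $|\partial_if(p)|\lesssim\Lambda w$ for all $i\in I(p)$. Lemma 2, with the coordinate functions as $\phi_i$, gives $\mathbb E[\Lambda\mathbf 1\{p\in Q_w\}]\lesssim w^{|I(p)|}$. There are $O(w^{-|I|})$ grid points with $I(p)=I$.

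(iii) By summing over dyadic distances, it suffices to count pairs with $\rho\le\|p-q\|<2\rho$, where $w\le\rho\le\sqrt D$. Fix $I=I(p)$ and $J=I(q)$. The number of such grid pairs is
$$O\big(w^{-|I\cap J|}(\rho/w)^{|I\cup J|}\big).$$
Put $\ell=\|q-p\|$. Apply Lemma 2 to the following functionals, in order.

1. For each $i\in I\cup J$, take $\partial_if(p)$ if $i\in I$, and $\partial_if(q)$ otherwise. Use $\phi=x^{(i)}$, which gives $\tau\asymp1$.
2. For each $i\in I\cap J$, take $\partial_if(q)$. Use $\phi=\frac12(x-p)^\top S(x-p)$, where $S$ is symmetric and orthogonal with $S(q-p)=\ell e_i$. Then $\nabla\phi(p)=0$ and $\nabla\phi(q)=\ell e_i$, which gives $\tau\asymp\rho$.
3. Take $f(q)-f(p)$. Use $\phi=3\ell\zeta^2-2\zeta^3$ with $\zeta=\langle x-p,q-p\rangle/\ell$. Its gradient vanishes at $p$ and $q$, and $\phi(q)-\phi(p)=\ell^3$. This gives $\tau\asymp\rho^3$.

These test functions are polynomials of degree at most three with bounded coefficients, so their $\mathcal H$-norms are bounded. If $p,q\in Q_w$, the listed derivatives are $O(\Lambda w)$ and the difference of values is $O(\Lambda w^2)$. Hence
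$$\mathbb E[\Lambda\mathbf 1\{p,q\in Q_w\}]\lesssim w^{|I\cup J|}(w/\rho)^{|I\cap J|}\,w^2/\rho^3.$$
Multiplying by the number of pairs leaves $\rho^{|I\cup J|-|I\cap J|}w^2/\rho^3\lesssim w^2/\rho^3$. ∎

Fix a maximizer $x^*$ and a branch of cells containing it. Let $x_h^*$ be the evaluation point of the depth-$h$ cell on this branch. The following argument is due to Munos (2011).

**Lemma 4 (Progress).** *Suppose that all nodes are reliable, that $f^*-f(x_h^*)\le\delta_h$ for every $h$, and that $h_{\max}\ge H$ during the last $\lceil m/2\rceil$ of $m$ sweeps. Let $I_l$ contain every generated node of depth $l$ whose score is at least that of some generated $x_h^*$ with $h\ge l$. Then*
$$r(m)\le\delta_H+\sum_{h\le H}\delta_h\,\mathbf 1\Big\{\sum_{l\le h}|I_l|\ge m/2\Big\}.$$

*Proof.* Let $x_h^*$ be the leaf on the branch after $m$ sweeps. Lemma 1 gives $r(m)\le\delta_{\min\{h,H\}}$. If $h\le H$, then by (S) each of the last $\lceil m/2\rceil$ sweeps expanded a new member of $\bigcup_{l\le h}I_l$. ∎

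We now construct the hard objectives. Let $K=2000D$ and $y_0=(\frac34,\frac12,\dots,\frac12)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac12,\infty)$. Define the smooth function
$$f_0(x)=-\chi(x^{(1)})\,K\sum_ix^{(i)}-\big(1-\chi(x^{(1)})\big)\|x-y_0\|^2.$$
Consider the following subsets of $\mathcal X$:
$$V=\{x^{(1)}\le\tfrac13\},\qquad A=\{x^{(1)}\ge\tfrac13\},\qquad R=\{x^{(1)}\ge\tfrac12\}.$$
Put $M=\max_Af$ and $\Delta=f(0)-M$. For a small constant $c_0$, define the near-tie event
$$T_u=\{\|f-f_0\|_{C^2}\le c_0,\ \ u\le\Delta\le2u\}.$$

**Lemma 5 (Near ties).** *If $c_0$ is small enough, then on $T_u$ the value $M$ is attained at a point $y$ with $\|y-y_0\|<\frac18$, and*
$$\begin{aligned}M-f(x)&\ge\tfrac12\|x-y\|^2&&(x\in A),\\ M-f(x)&\le2\|x-y\|^2&&(x\in R),\\ f(0)-f(x)&\ge\tfrac K2\|x\|_1&&(x\in V).\end{aligned}\tag{4}$$
*There is $c_1>0$ such that $\mathbb P(T_u)\ge c_1u$ for all small $u$.*

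*Proof.* On $A$ we have $f_0(x)\le-\|x-y_0\|^2$, so $\|y-y_0\|^2\le2c_0$ and $\nabla f(y)=0$. On $R$ the Hessian is within $c_0$ of $-2I$, which gives both quadratic bounds there. On $A\setminus R$ we have $\|x-y_0\|\ge\frac14$ and $M-f(x)\ge\|x-y_0\|^2-2c_0$. This gives the first bound for small $c_0$. On $V$ all partial derivatives are at most $-K/2$, which gives the third.

Choose $\psi\in\mathcal H$ with $\frac12\le\psi(0)-\psi(x)\le2$ for all $x\in A$. Write $f=\tilde f+\xi\psi$, where $\xi$ is a nondegenerate Gaussian independent of $\tilde f$. Take $\delta>0$ with $\delta(1+8\|\psi\|_{C^2})\le c_0$. Full support and Fubini's theorem give a number $a$ such that $\|\tilde f+a\psi-f_0\|_{C^2}\le\delta$ with positive probability.

Fix such an $\tilde f$. At $\xi=a$ we have $|\Delta|\le2\delta$, and $\Delta$ increases in $\xi$ with slope between $\frac12$ and $2$. For $u\le\delta$, the condition $u\le\Delta\le2u$ therefore holds on an interval of length at least $u/2$ inside $[a-8\delta,a+8\delta]$. On this interval $\|f-f_0\|_{C^2}\le c_0$, and the density of $\xi$ is bounded below. ∎

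Let $v_h$ be the center of the depth-$h$ cell containing $0$. Let $c_2$ be the volume of a ball of radius $\frac18$. Define
$$h(i)=\min\{h\ge1:c_22^{h/2}>i\},\qquad u(i)=s_{h(i)}\asymp i^{-2/D}.$$
On $T_{u(m)}$, a point $x\in V$ with $\|x\|_\infty\ge u(m)/4$ satisfies $\Delta\le8\|x\|_1$. By (4), it then satisfies
$$f(x)\le M-\tfrac K4\|x\|_1.\tag{5}$$

**Lemma 6 (Delay at the corner).** *Let $T_{u(m)}$ hold and let $i\le m$. Consider BaMSOO or a depth-greedy search between two expansions. Suppose that all existing nodes are reliable and that at most $i$ nodes of each depth have been expanded. Then the following hold.*

*(i) All existing nodes, and the children of the next node expanded, satisfy $\|x\|_\infty\ge u(i)/4$ and $f(x)\le M$.*

*(ii) Every existing node in $R$ has $g(x)\ge M-16\|x-y\|^2$.*

*(iii) For $\gamma>0$, at most $C(1+2^l\gamma^{D/2})$ existing nodes of depth $l$ have $g\ge M-\gamma$.*

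*Proof.* First consider the run before $v_{h(i)}$ is expanded. A node of depth at most $h(i)$ has all coordinates at least $u(i)/4$. A deeper node lies outside the cell of $v_{h(i)}$, so it has a coordinate at least $u(i)/2$. By (4) and (5), every node has $f\le M$. Lemma 1 with $a=M$ now gives (ii). Since $g\le f$, a node with $g\ge M-\gamma$ lies within $\sqrt{2\gamma}$ of $y$ or of $0$, which gives (iii).

It remains to show that $v_{h(i)}$ has not been expanded and is not expanded next. For $1\le h\le h(i)$, let $S_h$ be the set of depth-$h$ cells meeting the ball $\mathcal B(y,\sqrt{s_h}/8)$. These cells lie in $R$, and comparing volumes gives $|S_h|\ge c_22^{h/2}$. The parent of a cell in $S_{h+1}$ belongs to $S_h$. Once generated, a cell of $S_h$ has score at least
$$M-16\big(\sqrt{s_h}/8+\sqrt Ds_h\big)^2\ge M-64Ds_h.$$
In contrast, (5) gives $g(v_h)\le M-Ks_h/16=M-125Ds_h$.

We claim that all of $S_h$ must be expanded before $v_h$. The single cell of $S_1$ is generated together with $v_1$ and has a higher score. If the claim holds for $h$, then all of $S_{h+1}$ is generated before $v_{h+1}$, again with higher scores. This proves the claim by induction. Since $|S_{h(i)}|>i$, the lemma follows. ∎

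We next show that the search does a large amount of work during this delay.

**Lemma 7 (Work at the interior peak).** *There is $c_3>0$ with the following property. Let $T_{u(m)}$ hold, let $i\le m$ exceed a sufficiently large constant, and suppose the first $i$ sweeps generate only reliable nodes. Put*
$$H(i)=\big\lfloor\min\{c_3i,\ n(\lfloor i/4\rfloor)^\epsilon\}\big\rfloor\gtrsim i^\epsilon.$$
*Then after $i$ sweeps, $M-f^+\lesssim s_{H(i)}^2$ and $n(i)\gtrsim iH(i)$.*

*Proof.* Write $H=H(i)$. After sweep $\lfloor i/4\rfloor$ the depth limit is at least $H$. Let $J_h$ be the set of depth-$h$ cells meeting $\mathcal B(y,s_h/8)$. The union $\bigcup_{h\le H}J_h$ is closed under taking parents. By Lemma 6(ii), generated cells of $J_h$ have score at least $M-Cs_h^2$.

Suppose that one of these later sweeps starts while part of the union is unexpanded. An unexpanded member of least depth is a leaf. By (S), the sweep expands a node of some depth $l\le H$ with score at least $M-Cs_l^2$. By Lemma 6(iii) there are only $O(H+1)$ such nodes. For small $c_3$, the whole union is therefore expanded by the end of sweep $\lfloor i/2\rfloor$. Lemma 1 gives the bound on $M-f^+$.

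Now fix $h$ with $\log_2i+C\le h\le H$. Choose $\rho$ so that $\mathcal B(y,\rho)$ has volume $2i\cdot2^{-h}$. The lower bound on $h$ ensures that $\rho\le\frac18$.

At the start of each of the sweeps $\lfloor i/2\rfloor+1,\dots,i$, fewer than $i$ cells of depth $h$ have been expanded. Some point $x\in\mathcal B(y,\rho)$ therefore lies in a leaf $z$ of depth $l\le h$. This leaf is not in $J_l$, so $s_l\le8\|x-y\|$ and $\|z-y\|\le(1+8\sqrt D)\rho$. By Lemma 6(ii) and (S), the sweep expands a node of depth at most $h$ and score at least $M-C\rho^2$.

By Lemma 6(iii), the number of such nodes of depth at most $h-L$ is at most $C(H+1)+Ci2^{-L}$. This is at most $i/4$ if $c_3$ is small and $L$ is a large constant. Hence at least $i/4$ expansions occur at depths in $(h-L,h]$. Since $H\gtrsim i^\epsilon$, there are $\gtrsim H$ disjoint windows of this form. ∎

On $T_u$, let $d_h$ be the distance from $y$ to the nearest center of depth $h$. Put $\ell_h=\max\{0,\log(s_h/d_h)\}$.

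**Lemma 8 (Expansions and evaluations).** *Let $m$ be a large power of $4$. Suppose that $T_{u(m)}$ holds and that the first $m$ sweeps generate only reliable nodes. Then $n(m)\gtrsim m^\beta$. If also $\sum_{h\le\bar H_m}\ell_h^2\le C_1\bar H_m$, then $t(m)\gtrsim m^{\beta-1}$, with a constant depending on $C_1$.*

*Proof.* For powers of four $i\le m$, put $a_i=n(i)/i^\beta$. Since $1+\beta\epsilon=\beta\le2$, Lemma 7 gives $a_i\ge c\min\{1,a_{i/4}^\epsilon\}$ for all large $i$. As $\epsilon<1$, induction bounds $a_i$ below by a positive constant. Thus $n(m)\gtrsim m^\beta$ and $H(m)\gtrsim m^{\beta-1}$.

The gap $M-f^+$ starts at $1/128$ or more and ends at $O(s_{H(m)}^2)$. Suppose that evaluating a node $x$ of depth $h$ reduces it. The parent $x'$ already satisfies $f(x')\le f^+$ by Lemma 1. The gap is therefore divided by at most $(M-f(x'))/(M-f(x))$.

If $x\in V$, this ratio is bounded by (5), because $M-f(x')\le f(0)-f(x')\lesssim\|x\|_1$. If $x\in A$, it is $O((1+s_h/\|x-y\|)^2)$, by (4) and the bound $M-f(x')\lesssim\|x'-y\|^2$. At most one center of each depth has $\|x-y\|<s_h/4$. For that center the logarithm of the ratio is at most $C+2\ell_h$, and for the others it is at most $C$.

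Summing logarithms and applying Cauchy–Schwarz gives
$$cH(m)-C\le Ct(m)+2\sqrt{t(m)\,C_1\bar H_m}.$$
Both $H(m)$ and $\bar H_m$ have order $m^{\beta-1}$, so $t(m)\gtrsim m^{\beta-1}$. ∎

**Lemma 9 (Approximate ties).** *For every $\theta>0$,*
$$\mathbb P\big(\exists x\in R:\ \|\nabla f(x)\|\le2\sqrt\theta,\ |f(x)-f(0)|\le\theta\big)\lesssim\theta.$$

*Proof.* We may assume $\theta\le1$. Take a $\sqrt\theta$-net of $R$ with $O(\theta^{-D/2})$ points. On the event, some net point $p$ has $\|\nabla f(p)\|\le3\Lambda\sqrt\theta$ and $|f(p)-f(0)|\le4\Lambda\theta$. Apply Lemma 2 with the coordinate functions, followed by a bump at $0$ that vanishes on $A$. Each $p$ contributes $O(\theta^{D/2+1})$. ∎

**Lemma 10 (Reliability given a near tie).** *There is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all large $m$, with $u=u(m)$,*
$$\mathbb P\big(T_u\text{ holds and the first $m$ sweeps generate an unreliable node}\big)\le c_1u/2.$$

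*Proof.* Let $E_N$ be the part of this event on which $x_N$ is the first unreliable node. We first treat $N\ge N_1$, where $N_1$ is a large constant independent of $\eta$. Put
$$\omega=N^{-3\nu-1},\qquad\tau=\max\{\omega,2u\}\le1.$$
Let $x^+$ be the best point evaluated before step $N$, and let $f^+=f(x^+)$.

*Step 1: the state of the search on $E_N$.* Suppose $x_N$ is generated in sweep $i\le m$. By (3), $\sqrt N\lesssim i\le N$. Lemma 6(i) shows that $x_1,\dots,x_N$ have norm at least $u(i)/4\ge N^{-3}$. Lemma 7, applied to the first $i-1$ sweeps, gives
$$0\le M-f^+\lesssim\exp(-cN^{\epsilon/2}).$$
By (5), $x^+$ cannot lie in $V$. By (4), it lies within $\sqrt{2(M-f^+)}$ of $y$. Define
$$\begin{aligned}\Omega_1&=\{x^+\in R,\ \|x_j\|\ge N^{-3}\text{ for all }j\le N\},\\ \Omega&=\Omega_1\cap\{|M-f^+|\le\omega,\ \|\nabla f(x^+)\|\le\omega^3,\ |Z_N|>b_N\}.\end{aligned}$$
Then $\Omega_1\in\mathcal F_N$, and $E_N\subset\Omega\cap\{|\Delta|\le2u\}$ if $N_1$ is large.

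*Step 2: widening the tie.* We claim that
$$\mathbb P(\Omega,\ |\Delta|\le2u)\lesssim\frac u\tau\,\mathbb P(\Omega,\ |\Delta|\le\tau).\tag{6}$$
Only the case $\tau=\omega$ needs proof. Condition on $\mathcal F_N$, $f(x_N)$ and $f|_A$, which together determine $\Omega$ and $M$. On $\Omega_1$, inequality (1) shows that $\Delta$ is Gaussian with some mean $a$ and standard deviation $\varsigma\ge cN^{-3\nu}\ge\omega$. The density of $|\Delta|$ at $z$ is proportional to $\cosh(az/\varsigma^2)e^{-z^2/(2\varsigma^2)}$. On $[0,\omega]$ the first factor is nondecreasing and the second lies in $[e^{-1/2},1]$. This proves (6).

*Step 3: the posterior gradient at $x^+$.* Let
$$\Omega_2=\Omega_1\cap\big\{\mathbb E[\|\nabla f(x^+)\|^2\mid\mathcal F_N]\le\omega\big\}\in\mathcal F_N.$$
Every real Gaussian variable $X$, whatever its mean, satisfies $\mathbb P(|X|\le z)\le Cz/\sqrt{\mathbb EX^2}$. On $\Omega_1\setminus\Omega_2$, apply this to a partial derivative with conditional second moment at least $\omega/D$. We obtain
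$$\mathbb P(\Omega\setminus\Omega_2)\lesssim\omega^{5/2}\le\tau N^{-2}.\tag{7}$$

*Step 4: a bivariate Gaussian estimate.* Write $f(0)=\mu_N(0)+\sigma_N(0)W$, and put
$$d=f^+-\mu_N(0),\qquad\lambda=\max\{\sigma_N(0),\tau\}\in[\omega,1],\qquad J=\lfloor|d|/\lambda\rfloor.$$
These three quantities are $\mathcal F_N$-measurable. Given $\mathcal F_N$, the variables $W$ and $Z_N$ are jointly Gaussian and each is standard. On $\Omega\cap\{|\Delta|\le\tau\}$ we have $|\sigma_N(0)W-d|\le2\tau$, which implies $|W|\ge J-2$. We claim that
$$\mathbb P\big(|Z_N|>b_N,\ |\sigma_N(0)W-d|\le2\tau\mid\mathcal F_N\big)\lesssim\frac\tau\lambda\,e^{-\max\{b_N,J-2\}^2/2}.\tag{8}$$

If $\lambda=\tau$, this follows from the Gaussian tail bounds for $Z_N$ and $W$. Otherwise $W$ is confined to an interval of length $4\tau/\lambda$. Write $Z_N=\varrho W+\sqrt{1-\varrho^2}Z'$, with $Z'$ standard and independent of $W$. Then $|Z_N|>b_N$ implies $W^2+Z'^2>b_N^2$. Integrating
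$$e^{-w^2/2}\,\mathbb P(Z'^2>b_N^2-w^2)\le e^{-\max\{b_N^2,w^2\}/2}$$
over the interval proves (8).

*Step 5: averaging over histories.* Fix a power of two $\lambda_0\in[\omega,1]$ and an integer $j\ge0$. Consider the $\mathcal F_N$-event
$$G=\Omega_2\cap\{\lambda_0/2<\lambda\le\lambda_0,\ J=j\}.$$
On $G$, Markov's inequality shows that $\|\nabla f(x^+)\|\le2\sqrt\omega$ and $|W|\le2$ hold together with conditional probability at least $\frac12$. When they do, $|f(0)-f(x^+)|\le(j+3)\lambda_0$. Lemma 9 with $\theta=(j+3)\lambda_0$ therefore gives $\mathbb P(G)\lesssim(j+3)\lambda_0$.

This cancels the factor $1/\lambda$ in (8). There are $O(\log N)$ values of $\lambda_0$, so
$$\begin{aligned}\mathbb P(\Omega\cap\Omega_2,\ |\Delta|\le\tau)&\lesssim\tau\log N\sum_{j\ge0}(j+3)e^{-\max\{b_N,j-2\}^2/2}\\&\lesssim\tau(1+b_N^2)e^{-b_N^2/2}\log N.\end{aligned}$$
Together with (6) and (7), this yields
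$$\mathbb P(E_N)\le Cu\big[(1+b_N^2)e^{-b_N^2/2}\log N+N^{-2}\big]\qquad(N\ge N_1),\tag{9}$$
where $C$ depends on neither $N_1$ nor $\eta$.

*Step 6: summation.* Enlarge $N_1$ until $C\sum_{N\ge N_1}N^{-2}\le c_1/4$. For $N<N_1$, the nodes $x_1,\dots,x_N$ have norm at least $s_{N_1}/4$. Under the conditioning of Step 2, inequality (1) bounds the density of $\Delta$ by a constant $C(N_1)$. Hence $\mathbb P(E_N)\le4C(N_1)\,u\,e^{-b_N^2/2}$ for these $N$.

By (2), the series $\sum_N(1+b_N^2)e^{-b_N^2/2}\log(N+1)$ converges, and its sum tends to zero with $\eta$. For small $\eta_0$, the indices $N<N_1$ and the first term of (9) therefore contribute at most $c_1u/4$ in total. ∎

### A.2 Main Results

#### A.2.1 Lower bounds

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m$ be a large power of $4$.*

*(a) For SOO, and for BaMSOO with $\eta\le\eta_0$, the following hold together with probability at least $cm^{-2/D}$. All nodes generated in the first $m$ sweeps are reliable, $f^+$ is at most the value of a non-global local maximum, and*
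$$r(m)\ge cm^{-2/D},\qquad n(m)\ge cm^\beta,\qquad t(m)\ge cm^{\beta-1}.$$

*(b) Every depth-greedy search has $r_m\ge cm^{-2/D}$ with probability at least $cm^{-2/D}$.*

*Proof.* Put $u=u(m)$. On $T_u$, whenever Lemma 6 applies with $i=m$, we have $f^+\le M$. The loss is then at least $\Delta\ge u$. With Lemma 5, this proves (b).

For (a), we first control the $\ell_h$. Suppose that $T_u$ holds and $d_h\le\theta s_h$, where $\theta\le\frac18$. Then some depth-$h$ center $z\in R$ has $\|\nabla f(z)\|\lesssim\theta s_h$. For each $z$ this event has probability $O(\theta^D2^{-h})$ and is determined by $f|_A$. Given $f|_A$, the density of $\Delta$ is bounded, by (1). Hence
$$\mathbb P(T_u,\ d_h\le\theta s_h)\lesssim\theta^Du,\qquad\mathbb P(T_u)\lesssim u.$$
It follows that $\mathbb E[\ell_h^2\mathbf 1_{T_u}]\lesssim u$ uniformly in $h$. By Markov's inequality, for a large constant $C_1$,
$$\mathbb P\Big(T_u,\ \sum_{h\le\bar H_m}\ell_h^2>C_1\bar H_m\Big)\le c_1u/4.$$

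Remove this event and the event of Lemma 10 from $T_u$. What remains has probability at least $c_1u/4$. On it, Lemmas 6 and 8 give all the stated conclusions. ∎

#### A.2.2 Upper bounds

**Theorem 2.** *Let Assumption 1 hold. Let $h_{\max}$ be nondecreasing, with $h_{\max}(n)\ge\log_2n$ and $h_{\max}(n)/\log n\to\infty$. For $m\ge2$, the following hold.*

*(a) If $D\ge4$, SOO has $\mathbb Er(m)\lesssim m^{-4/D}\log^2m$.*

*(b) If $D\ge3$, BaMSOO has $\mathbb Er(m)\lesssim m^{-2/D}+\sqrt\eta$.*

*(c) With the boundary rule, BaMSOO has $\mathbb Er(m)\lesssim((\log m)/m)^{2+4/D}+\sqrt\eta$. SOO has the same bound without $\sqrt\eta$.*

*Proof.* The loss is at most $2\Lambda$. By (2) and Hölder's inequality, runs with an unreliable node contribute $O((\eta^{9/16})^{8/9})=O(\sqrt\eta)$. We may therefore assume that all nodes are reliable and that $m$ is large. In each part we apply Lemma 4 with $H=\lceil(D+4)\log_2m\rceil$. Since $s_H\le m^{-1-4/D}$, the term $\delta_H$ will be negligible.

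(a) Take $\delta_h=\sqrt D\Lambda s_h$. If $\partial_if(x^*)\ne0$, then $x^*$ lies on a face normal to $e_i$. Writing $a_{h,i}$ for the side lengths at depth $h$, we get
$$\langle\nabla f(x^*),x_h^*-x^*\rangle=-\tfrac12\sum_i|\partial_if(x^*)|\,a_{h,i}.$$
This is nondecreasing in $h$. Taylor's formula gives $f(x_h^*)\ge f(x_l^*)-D\Lambda s_l^2$ for $h\ge l$. We may therefore take
$$I_l=\{z\text{ of depth }l:\ f(z)\ge f(x_l^*)-D\Lambda s_l^2\}.$$

For $z\in I_l$, the point $z'=z+x^*-x_l^*$ lies in the cell of $z$. Comparing the increments of $f$ along the parallel segments $[z,z']$ and $[x_l^*,x^*]$ gives
$$f^*-f(z')\le\sqrt D\Lambda s_l\|z-x_l^*\|+D\Lambda s_l^2.$$

Consider those $z$ with $2^js_l\le\|z-x_l^*\|<2^{j+1}s_l$, where $j\ge j_0$ for a large constant $j_0$. Only indices with $2^js_l\le\sqrt D$ occur. Choose a power of two $w\in[2^{j/2}s_l,2^{j/2+1}s_l)$. Then $w\le\frac12$ and $f^*-f(z')\lesssim\Lambda w^2$.

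By Lemma 3(i), both $x^*$ and $z'$ lie within $\sqrt Dw$ of points of $Q_w$. These two points are at least $2^{j-1}s_l$ apart. Each grid point arises in this way from $O(2^{jD/2})$ centers $z$. With $\Pi_{l,j}=\Pi_w(2^{j-1}s_l)$, Lemma 3(iii) gives
$$|I_l|\lesssim1+\sum_{j\ge j_0}2^{jD/2}\Pi_{l,j},\qquad\mathbb E[\Lambda\Pi_{l,j}]\lesssim4^{-j}/s_l.$$

The $\Pi_{l,j}$ are integers and $H=o(m)$. For $h\le H$ it follows that
$$\mathbf 1\Big\{\sum_{l\le h}|I_l|\ge m/2\Big\}\lesssim\sum_{l\le h}\sum_{j\ge j_0}\min\{1,2^{jD/2}/m\}\,\Pi_{l,j}.$$
Insert this in Lemma 4 and use $\sum_{h\ge l}s_h\lesssim s_l$. For $D\ge4$ we obtain
$$\mathbb Er(m)\lesssim s_H+H\sum_{j\ge0}4^{-j}\min\{1,2^{jD/2}/m\}\lesssim m^{-4/D}\log^2m.$$

(b) Keep the same $\delta_h$. By Lemma 1 with $a=f^*$, we may take $I_l$ to be the depth-$l$ nodes with $f^*-f\le8\delta_l$. Lemma 3(i) and (ii), with $w\asymp\sqrt{s_l}$, give $\mathbb E[\Lambda|I_l|]\lesssim s_l^{-D/2}$. By Markov's inequality, the sum in Lemma 4 has expectation at most
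$$C\sum_hs_h\min\{1,s_h^{-D/2}/m\}\lesssim m^{-2/D}\qquad(D\ge3).$$

(c) For $h\ge D$, the boundary rule places $x_h^*$ on every face that contains $x^*$. Thus $\langle\nabla f(x^*),x_h^*-x^*\rangle=0$, and we may take $\delta_h=4D\Lambda s_h^2$. This choice also covers $h<D$, where $s_h>\frac12$.

As in (b), let $I_l$ be the depth-$l$ nodes with $f^*-f\le8\delta_l$. Choose a power of two $w_l\in(s_l/4,s_l/2]$. Lemma 3(i) gives $|I_l|\lesssim|Q_{w_l}|$. With $k=cm/\log m$, Lemma 4 yields
$$r(m)\lesssim\Lambda s_H^2+\sum_{l\le H}\Lambda s_l^2\,\mathbf 1\{|Q_{w_l}|\ge k\}.$$

Suppose $|Q_w|\ge k$. Then $w\lesssim k^{-1/D}$. For a small constant $c'$, a ball of radius $c'wk^{1/D}$ contains at most $k/2$ grid points, so $\Pi_w(c'wk^{1/D})\ge k^2/2$. Lemma 3(iii) now gives
$$\mathbb E[\Lambda\mathbf 1\{|Q_w|\ge k\}]\lesssim k^{-2-3/D}/w.$$
The expectation of the sum over $l$ is therefore at most
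$$Ck^{-2-3/D}\sum_{l:\ s_l\le Ck^{-1/D}}s_l\lesssim k^{-2-4/D}.\qquad∎$$

*Proof of Corollaries 1–3.* The loss is nonincreasing in time. For the lower bounds on SOO and BaMSOO, apply Theorem 1(a) with the least sufficiently large power of four $m$ such that $cm^\beta\ge n$, or such that $cm^{\beta-1}\ge t$. These choices give $m\asymp n^{1-\epsilon}$ and $m\asymp t^{(1-\epsilon)/\epsilon}$, respectively. For depth-greedy searches, apply Theorem 1(b) with $m\ge n$ and $m\asymp n$.

For the upper bounds, a tree with $n$ leaves has completed at least $(n-1)/(1+h_{\max}(n))-1$ sweeps. Substituting this number in Theorem 2 gives the stated rates. ∎
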